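# A Cube-Root Law for SVRG in Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Li and Xu showed that proximal SVRG converges linearly on the high-dimensional Lasso, with a gradient complexity governed by the smoothness $L$ of the individual losses. For a Gaussian design with $n$ samples and $p\gg n$ features, $L$ is of order $p$. We determine how much of this dependence on the dimension is real. Suppose the signal has $r$ entries equal to $\pm1$, the side constraint is of the order of its $\ell_1$ norm, and $n\ll p\le nr^{3/2}$. Then optimally tuned SVRG needs $\Theta(n^{2/3}p^{1/3})$ gradients to reach a fixed relative error. For larger $p$ the complexity is $n\sqrt r$, up to a factor $\sqrt{\log p}$. The lower bound covers every epoch length $m\ge2$ and step sizes up to nearly $p$ times the classical limit. On the same data, batch proximal gradient needs one pass.

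## 1 Introduction

Stochastic variance reduced gradient (SVRG) replaces most of the full gradient steps of a batch method by cheap stochastic ones [9, 20]. A standard application is the Lasso with a side constraint,

$$
\min_{\|\theta\|_1\le\rho}\;G(\theta)=F(\theta)+\lambda\|\theta\|_1,\qquad F(\theta)=\frac1{2n}\sum_{i=1}^n(x_i^T\theta-y_i)^2 . \tag{1}
$$

This objective is not strongly convex when $p>n$. Qu, Li and Xu [15] showed that restricted strong convexity (RSC) is an adequate substitute. They bound the number of gradients needed to reach any accuracy $\epsilon$ above the statistical tolerance by $O((n+L/\bar\sigma)\log(1/\epsilon))$. Here $\bar\sigma$ is an RSC parameter and $L=\max_i\|x_i\|_2^2$. They compare this with a batch bound $O((nL/\bar\sigma)\log(1/\epsilon))$ and conclude in favor of SVRG.

In their first example, take $x_i\sim N(0,I_p)$. Then $\bar\sigma\asymp1$ but $L\asymp p$, so the guarantee is $p/n$ passes over the data. The batch method escapes such a factor through *restricted* smoothness [2]. We ask whether a better analysis, or a larger step size, would let SVRG escape it too.

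### Contribution of the paper

SVRG escapes the factor only in part. Let the signal have $r$ entries $\pm1$, as in the experiments of [15], and let $n\gtrsim\rho^2\log^3p$, which is their sample size condition up to logarithms. We prove that SVRG needs at least a constant times

$$
\min\Big\{\Big(\frac{pr}{n\rho}\Big)^{1/3},\ \sqrt r\Big\}
$$

passes to reduce the relative estimation error to $1/20$. We also prove a matching upper bound for the unmodified algorithm. For $\rho=4r$ and $n\ll p\le nr^{3/2}$, the comparison is as follows.

| Method | Passes to a fixed relative error |
|---|---|
| SVRG, analysis of [15] | $O(p/n)$ |
| Accelerated SVRG under RSC [17] | $O((p/n)^{1/2})$, after a warm start |
| SVRG, optimally tuned (this paper) | $\Theta((p/n)^{1/3})$ |
| Batch proximal gradient | $1$ |

Thus the bound of [15] can be improved polynomially, but SVRG remains polynomially slower than the batch method. Section 3 gives the precise ranges of the step size and of $\lambda$.

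The following heuristic explains the exponent. At distance $A$ from the snapshot, the stochastic gradient has an error of size about $A$ in *every* coordinate. To keep the iterate feasible, the proximal step raises its soft threshold to about $\min\{\beta pA^2/\rho,\,A\}$, where $\beta$ is the step size. The same threshold acts on the true coordinates, and stops them once it exceeds a constant.

An epoch therefore travels a distance of at most about $1+\sqrt{\rho/(\beta p)}$, however long it lasts. Larger steps force more epochs, while smaller steps force more inner iterations. Balancing $n\sqrt{\beta pr/\rho}$ against $1/\beta$ gives the cube root.

### Related work

The RSC analysis of [15] was extended to SAGA [16] and to restarted Katyusha [17]. Both extensions keep the global constant $L$. Li et al. [12] use restricted smoothness in a variance reduced method, but replace the proximal step by hard thresholding. Poon, Liang and Schönlieb [14] show that proximal SVRG eventually identifies the support. Our lower bound concerns the phase before that.

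The lower bounds for finite sums in [1, 8, 18] use specially constructed functions and apply to broad classes of algorithms. No bound of that kind can hold in our setting, where one full gradient suffices. We know of no earlier lower bound beyond one pass for SVRG on the Gaussian Lasso.

It is well known that stochastic proximal steps tend to destroy sparsity [19], and that Euclidean updates can suffer from the dimension on sparse problems [5, 10]. Our lower bound quantifies the first effect in the presence of variance reduction. Its proof borrows the small-ball method [11] and Lindley's recursion from queueing theory [13]. The upper bound controls the variance by the distance to the snapshot, as in analyses of nonconvex SVRG [3].

## 2 Problem Setup and Notations

### 2.1 The model

The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are independent $N(0,I_p)$ vectors, with $p\ge n$. We observe $y=X\theta^*+\xi$. The entries of $\xi$ are independent, centered and sub-Gaussian with parameter $u$, and are independent of $X$.

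The signal is supported on a set $S$ of size $r$, whose complement is $N$. We assume $\|\theta^*\|_2\le\sqrt r$ and $\rho\ge r$. The first condition only fixes the units, since multiplying $\theta^*,\xi,\rho,\lambda$ by a common factor multiplies all iterates by that factor. We write $\Omega=\{\theta:\|\theta\|_1\le\rho\}$, and $\hat\theta$ for a solution of (1).

### 2.2 The algorithm

We study Algorithm 1 of [15], started at $\theta^0=0$, with step size $\beta$ and epoch length $m$. Epoch $s$ sets $\tilde\theta=\theta_0=\theta^{s-1}$. For $k=1,\dots,m$, it draws $i_k$ uniformly from $\{1,\dots,n\}$ and computes

$$
\Delta_{k-1}=\theta_{k-1}-\tilde\theta,\qquad a_k=x_{i_k}^T\Delta_{k-1},\qquad v_k=a_kx_{i_k}+\nabla F(\tilde\theta),
$$

$$
\theta_k=\arg\min_{\theta\in\Omega}\ \tfrac12\|\theta-(\theta_{k-1}-\beta v_k)\|_2^2+\beta\lambda\|\theta\|_1 .
$$

It returns $\theta^s=\frac1m\sum_{k=1}^m\theta_k$. We charge $n+m$ gradients per epoch. The choice $m=1$ is batch proximal gradient.

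Let $\mathrm{soft}(z,t)_j=\mathrm{sign}(z_j)(|z_j|-t)_+$. The optimality conditions of the proximal step give

$$
\theta_k=\mathrm{soft}(\theta_{k-1}-\beta v_k,\ \beta t_k), \tag{2}
$$

where $t_k$ is the smallest number at least $\lambda$ for which the right side lies in $\Omega$. In particular, $t_k>\lambda$ implies $\|\theta_k\|_1=\rho$.

## 3 Main Result

**Definition 1 (notation).** Let $\ell=\log p$. With $C_0$ a sufficiently large universal constant, put

$$
\varepsilon=C_0\Big(u\sqrt{\frac{\ell}{n}}+\rho\sqrt{\frac{\ell^3}{n}}\Big),\qquad
T_1=\Big(\frac{pr}{n\rho}\Big)^{1/3},\qquad T=\min\{T_1,\sqrt r\}.
$$

Let $T'=T_1$ if $T_1\le\sqrt r$, and $T'=\sqrt{r\ell}$ otherwise.

The symbols $c_0,c_1,c_2$ denote sufficiently small positive universal constants. The symbol $C$ denotes a universal constant that may change from line to line and does not depend on $c_0,c_1,c_2$. **Throughout, we assume $\varepsilon\le c_0$.**

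### 3.1 Lower bound

**Theorem 1.** *Suppose $|\theta_j^*|=1$ for all $j\in S$. With probability at least $1-C/\sqrt T$, the data have the following property. Take any $\lambda\in[0,c_0]$ and any*

$$
m\ge2,\qquad 0<\beta\le\min\{1,\ c_1m/\ell^2\}. \tag{3}
$$

*Then, with probability at least $1-C/\sqrt T$ over the sampled indices,*

$$
\|\theta^s-\theta^*\|_2\ge\tfrac1{20}\|\theta^*\|_2\qquad\text{for all $s$ with }\ s(n+m)\le c_1nT .
$$

*If also $\lambda\ge2\|\nabla F(\theta^*)\|_\infty$, these iterates satisfy $G(\theta^s)-G(\hat\theta)\ge r/2000$.*

We make three remarks.

1. The parameters $\beta$, $m$ and $\lambda$ may be tuned after seeing the data. The range (3) contains every $\beta\le1$ once $m\ge\ell^2/c_1$, and in particular for the usual choice $m\asymp n$. The analysis in [15] requires $\beta=O(1/p)$.
2. For $m=1$ and $\beta\le1$, Lemma 3 below gives $\|\theta^s-\theta^*\|_\infty\le(1-\beta)^s+2\varepsilon+\lambda$. So one batch step with $\beta=1$ suffices.
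3. A single stochastic step per epoch already causes the slowdown. With $\beta=c_1/\ell^2$, the choice $m=1$ takes $O(\ell^2)$ passes, whereas $m=2$ takes $\Omega(T)$. The value of $T$ can be as large as $n^{1/4-o(1)}$.

### 3.2 Matching upper bound

**Theorem 2.** *Let $\theta^*$ be any $r$-sparse vector with $\|\theta^*\|_2\le\sqrt r$, and suppose $\rho\ge4r$ and $T_1\ge1$. Define*

$$
e_*=\begin{cases}c_2^{-2}\,\lambda&\text{if }\lambda\ge\varepsilon,\\[2pt] c_2^{-2}\,T'\sqrt{\varepsilon\rho/r}&\text{if }0\le\lambda<\varepsilon,\end{cases}
$$

*and suppose $e_*\le1$. Run SVRG with $m=n$ and $\beta=c_2/(nT')$. With probability at least $1-C/n$, for all $s\le p$,*

$$
\|\theta^s-\theta^*\|_2\le2\sqrt r\,\max\Big\{\Big(1-\frac{c_2}{8T'}\Big)^s,\ e_*\Big\}.
$$

For $\lambda\ge\varepsilon$, the error decreases geometrically to $O(\sqrt r\lambda)$, the order of the usual error bound for the Lasso. This range contains a penalty of the standard order $u\sqrt{\ell/n}$ when $u\gtrsim\rho\ell$. For smaller $\lambda$ our floor is higher, but it still tends to zero if $u\le\rho$ and $n\gg\rho^4\ell^5$. Unlike the result of [15], Theorem 2 bounds the estimation error rather than the objective gap.

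**Corollary 1.** *Let $|\theta^*_j|=1$ on $S$, $\rho=4r$ and $\varepsilon\le\lambda\le\min\{c_0,c_2^2/50\}$. Let $r\to\infty$ and $p/n\to\infty$. Under the best tuning in the range (3), and with probability tending to one, the number of gradients SVRG uses to bring the relative error below $1/20$ is*

- *$\Theta(n^{2/3}p^{1/3})$ if $p\le4nr^{3/2}$;*
- *$\Omega(n\sqrt r)$ and $O(n\sqrt{r\log p})$ otherwise.*

For example, take $r=n^{0.45}$ and $p=n^{1.6}$. The bound of [15] is $n^{0.6}$ passes, and the accelerated bound is $n^{0.3}$. The true order for plain SVRG is $n^{0.2}$.

## 4 Conclusion and future work

Restricted strong convexity removes the dimension from the curvature in the complexity of SVRG, but restricted smoothness cannot remove it from $L$. The obstruction is the threshold shared by all coordinates, which turns dense gradient noise into a bias on the signal.

Our lower bound does not cover $\beta>1$, or the corner where $m<\ell^2/c_1$ and $\beta>c_1m/\ell^2$. It also uses the side constraint, which is part of the algorithm in [15]. The factor $\sqrt{\log p}$ in the second regime remains open, as does the effect of mini-batches.

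## Appendix A Proofs

### A.1 Preliminaries

Fix $\gamma=10^{-3}$. Let $R_{ij}$ be the rank of $|x_{ij}|$ within row $i$, where the largest entry has rank one. Put $\omega_i=\frac1r\sum_{j\in S}1/R_{ij}$.

**Lemma 1.** *With probability at least $1-C/n$:*

- **(a)** *$\max_{i,j}|x_{ij}|\le3\sqrt\ell$ and $\max_i\|x_i\|_2^2\le2p$.*
- **(b)** *$\|\nabla F(\theta)-(\theta-\theta^*)\|_\infty\le\varepsilon$ for all $\theta\in\Omega$.*
- **(c)** *For all $\Delta\in\mathbb R^p$,*
$$\tfrac12\|\Delta\|_2^2-\tfrac{C\ell}n\|\Delta\|_1^2\le\tfrac1n\|X\Delta\|_2^2\le2\|\Delta\|_2^2+\tfrac{C\ell}n\|\Delta\|_1^2 .$$

*With probability at least $1-C/\sqrt T$, in addition:*

- **(d)** *Whenever $\|\Delta\|_1\le2\rho$ and $\|\Delta\|_2\ge1$, at most $3\gamma n$ rows have $|x_i^T\Delta|<\gamma\|\Delta\|_2$. Each column has at most $\gamma n$ entries of magnitude above $1/\gamma$.*
- **(e)** *$\|X^Tz\|_1\ge\frac p2\|z\|_2$ for all $z\in\mathbb R^n$.*
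- **(f)** *Each row has at least $p/C$ entries of magnitude at least $1+4/\gamma$.*
- **(g)** *$\frac1n\sum_i\omega_i\le2\sqrt T\,\ell/p$.*

*Proof.* Standard tail bounds and a union bound give (a). They also give $\max_{j,j'}|(X^TX/n-I)_{jj'}|\le C\sqrt{\ell/n}$ and $\|X^T\xi/n\|_\infty\le Cu\sqrt{\ell/n}$. These imply (b), because $\|\theta-\theta^*\|_1\le2\rho$. They also show that each column has squared norm at most $2n$, which gives the second part of (d). Item (c) is the restricted eigenvalue bound for Gaussian designs used in [2]. It fails with probability exponentially small in $n$.

For the remaining items we may assume that $T$ exceeds a large constant. Note that $T\le n$ and $p\ge nT^3$.

For (d), take a $1/\gamma$-Lipschitz function $f$ with $\mathbf 1_{[-\gamma,\gamma]}\le f\le\mathbf 1_{[-2\gamma,2\gamma]}$. For a unit vector $z$ we have $\mathbb Ef(x_i^Tz)\le2\gamma$. Consider the supremum of $\frac1n\sum_if(x_i^Tz)-\mathbb Ef(x_1^Tz)$ over unit vectors with $\|z\|_1\le2\rho$. By symmetrization and contraction [4], its mean is at most $C\rho\sqrt{\ell/n}\le\gamma/2$. The bounded differences inequality then gives (d).

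The same two tools bound the mean of $\sup_{\|z\|_2=1}\big|\frac1p\|X^Tz\|_1-\sqrt{2/\pi}\big|$ by $C\sqrt{n/p}$. This supremum is $p^{-1/2}$-Lipschitz in $X$, so Gaussian concentration gives (e).

Item (f) follows from Hoeffding's inequality. Finally, $R_{ij}$ is uniform on $\{1,\dots,p\}$, so $\mathbb E\omega_i\le2\ell/p$. Markov's inequality gives (g). ∎

From now on the data are fixed. They satisfy (a)–(g) in the proof of Theorem 1 and (a)–(c) in the proof of Theorem 2. We write $\mathbb E_{k-1}$ for expectation given the history before step $k$. The gradient noise

$$\zeta_k=v_k-\nabla F(\theta_{k-1})=a_kx_{i_k}-\mathbb E_{k-1}[a_kx_{i_k}]$$

is a martingale difference. By (a) and (c),

$$
|a_k|\le6\rho\sqrt\ell,\qquad |\zeta_{k,j}|\le36\rho\ell,\qquad
\mathbb E_{k-1}\zeta_{k,j}^2\le9\ell\,\mathbb E_{k-1}a_k^2,\qquad
\mathbb E_{k-1}a_k^2\le2\|\Delta_{k-1}\|_2^2+\frac{C\rho^2\ell}n. \tag{4}
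$$

**Lemma 2.** *Let $(U_k)$ be an adapted sequence of length at most $p^2$. Each of the following holds with probability at least $1-p^{-4}$, simultaneously for all intervals $I$.*

1. *If $0\le U_k\le M$, then $\sum_IU_k\le2\sum_I\mathbb E_{k-1}U_k+CM\ell$.*
2. *If $\mathbb E_{k-1}U_k=0$, $|U_k|\le M$ and $\mathbb E_{k-1}U_k^2\le V$, then $|\sum_IU_k|\le C\sqrt{V|I|\ell}+CM\ell$.*

*Proof.* For a fixed interval, the first claim follows from $\mathbb E_{k-1}e^{U_k/M}\le\exp(2\mathbb E_{k-1}U_k/M)$ and Markov's inequality. The second is Freedman's inequality [7]. Take a union bound over the at most $p^4$ intervals. ∎

**Lemma 3.** *Let $\beta\le1$. The first step of an epoch satisfies*

$$
\|\theta_1-(1-\beta)\tilde\theta-\beta\theta^*\|_\infty\le\beta(2\varepsilon+\lambda). \tag{5}
$$

*For any coordinate $j$, sign $\sigma\in\{\pm1\}$ and level $b\ge0$, the quantity $h_k=(\sigma\theta_{k,j}-b)_+$ satisfies*

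$$
h_k\le\Big((1-\beta)h_{k-1}+\beta\big(|\theta_j^*|+\varepsilon-b-t_k-\sigma\zeta_{k,j}\big)\Big)_+ . \tag{6}
$$

*Proof.* We have $a_1=0$. By (b), the vector $\tilde\theta-\beta v_1$ is within $\beta\varepsilon$ in every coordinate of the point $(1-\beta)\tilde\theta+\beta\theta^*\in\Omega$. Thresholding it at level $\beta\varepsilon$ therefore gives a point of $\Omega$. Hence $t_1\le\max\{\lambda,\varepsilon\}$, and (5) follows.

By (2), $h_k=(\sigma\theta_{k-1,j}-\beta\sigma v_{k,j}-\beta t_k-b)_+$. Substituting $v_k=\nabla F(\theta_{k-1})+\zeta_k$ and using (b) gives (6). ∎

We will use Lindley's observation: if $0\le h_k\le(h_{k-1}+d_k)_+$ for all $k$, then

$$
h_k\le h_{k_0}+\max_{k_0\le l\le k}\ \sum_{l<k'\le k}d_{k'}\qquad(k\ge k_0). \tag{7}
$$

### A.2 The lower bound for small steps

In this subsection and the next, the hypotheses of Theorem 1 hold, and we may assume that $T$ exceeds a large constant. We consider only the epochs within the budget. There are at most $c_1T$ of them, containing at most $c_1nT\le p^2$ steps in total. Set

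$$
\phi(\theta)=\frac{\|\theta_S\|_1}{r},\qquad K=\frac{28}\gamma,\qquad \delta=\frac KT,\qquad \beta_1=\frac1{T\rho\ell^2}.
$$

Our aim is to show that $\phi(\theta^s)\le0.95$.

Call step $k$ *far* if $\|\Delta_{k-1}\|_2\ge\delta\sqrt r$, and *near* otherwise. The first step of every epoch is near. At a near step,

$$
\tfrac1r\|\Delta_{k-1,S}\|_1\le\delta\qquad\text{and hence}\qquad\phi(\theta_{k-1})\le\phi(\tilde\theta)+\delta. \tag{8}
$$

Call a step *weak* if it is far and $|a_k|<\gamma\|\Delta_{k-1}\|_2$. Since $\delta\sqrt r\ge K\ge1$, item (d) shows that a step is weak with conditional probability at most $3\gamma$.

The next lemma shows that far steps force a large average threshold.

**Lemma 4.** *Let $\beta\ge1/(nT)$ and $w=\lceil r/T^2\rceil$. With probability at least $1-p^{-4}$, every interval $I$ of far steps satisfies $\sum_It_k\ge3|I|-Cw\ell$.*

*Proof.* Since $T\le\sqrt r$, we have $w\le2r/T^2$, so $\delta\sqrt r\ge K\sqrt{w/2}$. Since $T^3\le pr/(n\rho)$, we have $\rho/(\beta p)\le\rho nT/p\le w$.

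Split each epoch into windows of $w$ steps, discarding an incomplete last window. Call a window *bad* if it repeats an index or if more than half of its steps are weak. Given the past, this has probability at most $w^2/n+6\gamma\le1/8$.

Thresholding at step $k$ moves each coordinate by at most $\beta t_k$. The iterates at both ends of a window $J$ lie in $\Omega$. Therefore

$$
\beta\Big\|\sum_Jv_k\Big\|_1\le2\rho+\beta p\sum_Jt_k .
$$

By (b), $\|\nabla F(\tilde\theta)\|_1\le2\rho+\varepsilon p\le p$. If $J$ consists of far steps and is not bad, then (e) gives

$$
\sum_Jt_k\ge\frac1p\Big\|\sum_Ja_kx_{i_k}\Big\|_1-3w\ge\frac12\Big(\sum_Ja_k^2\Big)^{1/2}-3w\ge\frac{\gamma Kw}{4}-3w=4w .
$$

The interval $I$ contains $q\ge|I|/w-2$ complete windows. By Lemma 2, at most $q/4+C\ell$ of them are bad. All thresholds are nonnegative, so the claim follows. ∎

**Lemma 5.** *If $\beta\le\beta_1$, then with probability at least $1-C/p$, every snapshot within the budget has $\phi(\theta^s)\le0.95$.*

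*Proof.* As long as all iterates have sup norm at most $2$, we have $\|\Delta_{k-1}\|_2^2\le8\rho$. By (4), this gives $\mathbb E_{k-1}\zeta_{k,j}^2\le C\rho\ell$. Apply Lemma 2 to each coordinate of the noise, stopped after the first step that violates the sup norm bound. For all $j$ and all intervals $I$ up to and including that step,

$$
\beta\Big|\sum_I\zeta_{k,j}\Big|\le\frac{\beta|I|}4+C\beta\rho\ell^2\le\frac{\beta|I|}4+\frac CT . \tag{9}
$$

Use (6), (7) and (9) with $b=3/2$. They show that $(\|\theta_k\|_\infty-3/2)_+$ exceeds its value at the snapshot by at most $C/T$. By convexity, the same holds for the next snapshot. Over $c_1T$ epochs the total increase is at most $1/2$. So the sup norm bound is never violated, and (9) holds throughout.

Now take $b=0$. For $k_0\le k$ in the same epoch, we obtain

$$
\phi(\theta_k)\le\phi(\theta_{k_0})+\frac CT+\beta\max_I\Big(2|I|-\sum_It_{k'}\Big), \tag{10}
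$$

where $I$ ranges over the subintervals of $(k_0,k]$, including the empty one.

If $\beta\le1/(nT)$, take $k_0=0$. Convexity of $\phi$ gives $\phi(\theta^s)\le Cs/T+2\beta ms\le Cc_1$.

If $\beta\ge1/(nT)$, let $k_0\le k$ be the last index with $\|\Delta_{k_0}\|_2<\delta\sqrt r$. Then $\phi(\theta_{k_0})\le\phi(\tilde\theta)+\delta$, and all steps in $(k_0,k]$ except the first are far. By Lemma 4, the last term of (10) is at most $C\beta w\ell\le C/T$. Thus $\phi(\theta_k)\le\phi(\tilde\theta)+C/T$ for every $k$, and again $\phi(\theta^s)\le Cc_1$. ∎

### A.3 The lower bound for large steps

Now let $\beta\ge\beta_1$. A single step may move a coordinate a long way, so (9) is no longer available. Instead we show that a typical far step raises the threshold above the noise on most of $S$. Since $p\ge nT^3$,

$$
\frac{\rho\ell}{\beta p}\le\frac{\rho\ell}{\beta_1p}\le\frac{\varepsilon^2}{T^2}. \tag{11}
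$$

Write $\phi_k=\phi(\theta_k)$ and $\Lambda=\max\{\phi(\tilde\theta),0.9\}$.

**Lemma 6.** *For each far step there is a variable $\pi_k\in[0,1]$, determined by the history through step $k$, with $\mathbb E_{k-1}\pi_k\le4\gamma$. In every epoch with $\phi(\tilde\theta)\le1$,*

$$
\phi_k\le\begin{cases}\Lambda+\delta+\beta/8+4\rho\,\omega_{i_k}&\text{at a near step},\\[2pt]
\big(1-\beta(1-\pi_k)\big)\phi_{k-1}+3\beta\pi_k+4\rho\,\omega_{i_k}&\text{at a far step}.\end{cases}
$$

*Proof.* Abbreviate $i=i_k$, $a=a_k$, $t=t_k$ and $\Delta=\Delta_{k-1}$. Put

$$z=\theta_{k-1}-\beta(\tilde\theta-\theta^*)=(1-\beta)\theta_{k-1}+\beta(\Delta+\theta^*).$$

Then $\|z\|_1\le3\rho$. By (b), the vector $\theta_{k-1}-\beta v_k$ is within $\beta\varepsilon$ of $z-\beta ax_i$ in every coordinate. Hence

$$g_j:=\beta\big(|a||x_{ij}|-t-\varepsilon\big)_+\le|\theta_{k,j}|+|z_j| .$$

It follows that $\sum_jg_j\le4\rho$. Since $g_j$ is nondecreasing in $|x_{ij}|$, we get $g_j\le4\rho/R_{ij}$. For $j\in S$,

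$$
|\theta_{k,j}|\le\Big((1-\beta)|\theta_{k-1,j}|+\beta\big(1+|\Delta_j|+\varepsilon+|a||x_{ij}|-t\big)\Big)_+, \tag{12}
$$

and therefore

$$
|\theta_{k,j}|\le(1-\beta)|\theta_{k-1,j}|+\beta(1+|\Delta_j|+2\varepsilon)+4\rho/R_{ij}. \tag{13}
$$

At a near step, average (13) over $S$ and use (8). This gives $\phi_k\le(1-\beta)\Lambda+\delta+\beta(1+2\varepsilon)+4\rho\omega_i$. The first claim follows because $1-\Lambda+2\varepsilon\le1/8$.

At a far step, call $j\in S$ *blocked* if the step is not weak and $|x_{ij}|\le1/\gamma$. By (d), each $j$ is unblocked with conditional probability at most $4\gamma$.

If the step is not weak, then $|a|\ge\gamma\|\Delta\|_2\ge1$. Item (f), the bound $\sum_jg_j\le4\rho$ and (11) then give

$$
t\ge(1+4/\gamma)|a|-\varepsilon-\frac{C\rho}{\beta p}\ge\frac{4|a|}\gamma .
$$

For a blocked coordinate, this yields $t-|a||x_{ij}|\ge3\|\Delta\|_2\ge1+|\Delta_j|+\varepsilon$. So (12) gives $|\theta_{k,j}|\le(1-\beta)|\theta_{k-1,j}|$.

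Let $\pi_k$ be the fraction of unblocked coordinates in $S$, where coordinate $j$ has weight $2+|\Delta_j|$. The weights are known before the step, so $\mathbb E_{k-1}\pi_k\le4\gamma$. Their average is at most $3+\phi_{k-1}$ when $\phi(\tilde\theta)\le1$. Applying (13) to the unblocked coordinates proves the second claim. ∎

Number the far steps of the whole run consecutively, across epochs. Let $\pi_{(l)}$ be the variable of the $l$-th one, and define

$$W_0=0,\qquad W_l=(W_{l-1}-\tfrac12)_++4\pi_{(l)} .$$

**Lemma 7.** *With probability at least $1-2p^{-4}$, every interval $J$ in this numbering satisfies*

$$\sum_J\pi_{(l)}\le8\gamma|J|+C\ell\qquad\text{and}\qquad\sum_J\big(W_l-\tfrac14\big)\le C\ell^2 .$$

*Proof.* The first bound is Lemma 2, applied to the sequence equal to $\pi_k$ at far steps and to zero at near steps. Unrolling the recursion for $W$ then gives $1+W_l\le C\ell$ for all $l$.

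Let $f(W)=W^2+W$. We have $f((W-\frac12)_+)\le f(W)-W$, and $f(V+4\pi)\le f(V)+20\pi(1+V)$ for $V\ge0$ and $\pi\in[0,1]$. Summing over $J$,

$$
\sum_JW_{l-1}\le C\ell^2+20\sum_J\pi_{(l)}(1+W_{l-1})\le C\ell^2+160\gamma\sum_J(1+W_{l-1}).
$$

The last inequality is Lemma 2, applied to $\pi_{(l)}\min\{1+W_{l-1},C\ell\}$. Since $160\gamma\le1/5$, we obtain $\sum_JW_{l-1}\le|J|/4+C\ell^2$. Shifting the index changes the sum by at most $C\ell$. ∎

**Lemma 8.** *If $\beta\ge\beta_1$ and (3) holds, then with probability at least $1-C/\sqrt T$, every snapshot within the budget has $\phi(\theta^s)\le0.95$.*

*Proof.* We work on the event of Lemma 7.

*The contribution of large entries.* Define $D_k=4\rho\omega_{i_k}$ at a near step, and $D_k=(1-\beta(1-\pi_k))D_{k-1}+4\rho\omega_{i_k}$ at a far step. By Lemma 7, the product of the coefficients $1-\beta(1-\pi_k)$ over $q$ consecutive far steps is at most $\min\{1,e^{-\beta(q/2-C\ell)}\}$. The sum of these bounds over $q\ge0$ is at most $C(\ell+1/\beta)\le C/\beta_1$. Summing over all steps within the budget,

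$$
\frac1m\sum D_k\le\frac{C\rho}{\beta_1m}\sum\omega_{i_k}.
$$

By (g) and (11), the right side has mean at most $C/\sqrt T$. So with probability at least $1-C/\sqrt T$,

$$
\frac1m\sum D_k\le0.01 . \tag{14}
$$

*One epoch.* Consider an epoch with $\phi(\tilde\theta)\le0.95$, and set $Y_k=(\phi_k-D_k-\Lambda-\delta)/\beta$. At a near step, Lemma 6 gives $Y_k\le1/8$. At a far step it gives

$$
\phi_k-D_k\le\big(1-\beta(1-\pi_k)\big)\big(\Lambda+\delta+\beta(Y_{k-1})_+\big)+3\beta\pi_k .
$$

Since $\Lambda\ge0.9$, this implies $Y_k\le(Y_{k-1})_+-0.9+4\pi_k$. By induction, $Y_k\le W_l-\frac12$ when $k$ is the $l$-th far step. Indeed, the preceding step is either near, so that $Y_{k-1}\le1/8$, or is the $(l-1)$-th far step.

If a near step $k$ is followed by another near step of the same epoch, then $Y_k\le0$ by (8). If the epoch has $q$ far steps, at most $q+1$ near steps are not of this kind. Thus, with the sum over the far steps of the epoch,

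$$
\sum_{k=1}^mY_k\le\frac{q+1}8+\sum\big(W_l-\tfrac12\big).
$$

For $q\ge1$, the right side is at most $\sum(W_l-\frac14)$.

For $q=0$ we use $m\ge2$. The second step is near, so (8) and (5) give

$$\delta\ge\tfrac1r\|\Delta_{1,S}\|_1\ge\beta\big(1-\phi(\tilde\theta)-2\varepsilon-\lambda\big)\ge\beta/40 .$$

Hence $\frac\beta m\sum_kY_k\le5\delta$. In both cases, convexity of $\phi$ yields

$$
\phi(\theta^s)\le\max\{\phi(\theta^{s-1}),0.9\}+6\delta+\frac\beta m\sum\big(W_l-\tfrac14\big)+\frac1m\sum_{k=1}^mD_k . \tag{15}
$$

*All epochs.* Suppose $s_1$ is the first epoch within the budget with $\phi(\theta^{s_1})>0.95$. Let $s_0<s_1$ be the last index with $\phi(\theta^{s_0})\le0.9$. Sum (15) over $s_0<s\le s_1$. The far steps of these epochs form an interval in our numbering, so Lemma 7, (14) and (3) give

$$
0.05\le6\delta s_1+\frac{C\beta\ell^2}m+0.01\le Cc_1+0.01 .
$$

This is false for small $c_1$. ∎

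**Proof of Theorem 1.** Lemmas 5 and 8 give $\phi(\theta^s)\le0.95$. Hence

$$\|\theta^s-\theta^*\|_2\ge\frac{\|\theta^s_S-\theta^*_S\|_1}{\sqrt r}\ge\frac{\sqrt r}{20}.$$

If $\lambda\ge2\|\nabla F(\theta^*)\|_\infty$, then $\langle\nabla F(\theta^*),\theta-\theta^*\rangle+\lambda\|\theta\|_1-\lambda r\ge-\frac32\lambda r$ for every $\theta$. By (c),

$$
G(\theta^s)-G(\hat\theta)\ge G(\theta^s)-G(\theta^*)\ge\frac r{1600}-\frac{C\rho^2\ell}n-\frac32\lambda r\ge\frac r{2000}.\qquad∎
$$

### A.4 The upper bound

**Proof of Theorem 2.** Write $c=c_2$, $\eta=\beta n=c/T'$ and $e_s=\max\{(1-\eta/8)^s,e_*\}$. We prove by induction that

$$
\|\theta^s_S-\theta^*_S\|_2\le\sqrt r\,e_s,\qquad \|\theta^s_N\|_\infty\le\frac{\eta^2re_s^2}\rho . \tag{16}
$$

This implies the theorem, because $\|\theta^s_N\|_2^2\le\rho\|\theta_N^s\|_\infty$. It holds for $s=0$.

Fix an epoch $s$, and put $e=e_{s-1}\le1$, $A=\eta\sqrt r\,e$ and $B=A^2/\rho$. The definition of $e_*$ and the inequality $\eta\sqrt r\ge c/\sqrt\ell$ give

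$$
\max\{\lambda,\varepsilon\}\le c^2e,\qquad(\varepsilon-\lambda)_+\le c^2B,\qquad B\le\eta^2e,\qquad\frac{\rho\ell}{\sqrt n}\le cA. \tag{17}
$$

By (b), the coordinates of $\nabla F(\tilde\theta)$ in $N$ have magnitude at most $B+\varepsilon\le2c^2e$.

Let $\tau$ be the first step at which $\|\Delta_{k,S}\|_2>2A$ or $\|\theta_{k,N}\|_\infty>2B$, with $\tau=n$ if there is none. For $k\le\tau$ we have $\|\theta_{k-1,N}\|_2^2\le2A^2$ and $\|\Delta_{k-1}\|_2\le5A$.

Put $a_k'=x_{i_k,N}^T\theta_{k-1,N}$. By (a), (c) and (17), both $a_k^2$ and $a_k'^2$ are at most $36\rho^2\ell$ and have conditional mean at most $CA^2$. Apply Lemma 2 to the sequences stopped at $\tau$, using (4) and (17). With probability at least $1-3p^{-3}$, for all $j$ and all intervals $I\subseteq[1,\tau]$,

$$
\sum_{k\le\tau}(a_k^2+a_k'^2)\le CnA^2,\qquad
\beta\Big|\sum_I\zeta_{k,j}\Big|\le\frac{C\eta A\ell}{\sqrt n}\le Cc\,\eta B. \tag{18}
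$$

*Step 1: the coordinates outside the support.* For $j\in N$, unroll (6) with $b=0$ and $t_k\ge\lambda$. The noise enters with monotone weights $(1-\beta)^{k-k'}\in[0,1]$, so summation by parts bounds its contribution by the second estimate in (18). Using (17), for $k\le\tau$,

$$
\|\theta_{k,N}\|_\infty\le\big((1-\beta)^k+Cc\,\eta\big)B. \tag{19}
$$

*Step 2: the total threshold.* We claim that

$$
\beta\sum_{k\le\tau}t_k\le Cc\,\eta e. \tag{20}
$$

For $k\le\tau$ we have $\|\theta_{k-1,S}\|_1\le(2+2\eta)r$. By (b) and (18), $\beta\|v_{k,S}\|_1\le r/2$. Hence $\|\theta_{k,S}\|_1\le3r$. Since $\rho\ge4r$,

$$
t_k>\lambda\quad\Longrightarrow\quad\|\theta_{k,N}\|_1\ge\rho/4. \tag{21}
$$

Suppose first that $T'=T_1\le\sqrt r$. By (2),

$$\|\theta_{k,N}\|_2^2+2\beta t_k\|\theta_{k,N}\|_1\le\|\theta_{k-1,N}-\beta v_{k,N}\|_2^2 .$$

Summing over $k$ and using (21),

$$
\frac{\rho\beta}2\sum_{k\le\tau}(t_k-\lambda)\le A^2+2\beta\sum_{k\le\tau}|\langle\theta_{k-1,N},v_{k,N}\rangle|+\beta^2\sum_{k\le\tau}\|v_{k,N}\|_2^2 .
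$$

Each inner product is at most $|a_ka_k'|+2c^2\rho e$. In this case $A\ge ce$, so $\|v_{k,N}\|_2^2\le Cp(a_k^2+A^2)$. Now (18) gives

$$
\beta\sum_{k\le\tau}t_k\le\eta\lambda+CB+Cc^2\eta e+C\eta^4\,\frac{pr}{n\rho}\,e^2 .
$$

Since $\eta^3pr/(n\rho)=c^3$, this and (17) prove (20).

Suppose instead that $T'=\sqrt{r\ell}$. By (21), $\theta_{k,N}\ne0$ whenever $t_k>\lambda$. So for every $k\le\tau$,

$$\beta(t_k-\lambda)\le\|\theta_{k-1,N}\|_\infty-\|\theta_{k,N}\|_\infty+\beta\|v_{k,N}\|_\infty .$$

Summing, and using (a) and (18), we get $\beta\sum_{k\le\tau}t_k\le\eta\lambda+B+2c^2\eta e+C\eta A\sqrt\ell$. Here $A\sqrt\ell=ce$, so (20) holds again.

*Step 3: the coordinates in the support.* Sum the updates (2) on $S$, and use (b), (17), (18) and (20). For $k\le\tau$,

$$
\big\|\theta_{k,S}-\theta_S^*-(1-k\beta)(\tilde\theta_S-\theta_S^*)\big\|_2\le2\eta A+\sqrt r\,\big(\eta\varepsilon+Cc\,\eta B+Cc\,\eta e\big)\le CcA. \tag{22}
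$$

In particular, $\|\Delta_{k,S}\|_2\le(1+Cc)A$. For small $c$, this and (19) show that neither stopping condition occurs. So (19) and (22) hold for all $k\le n$. Averaging them over the epoch gives

$$
\|\theta^s_S-\theta_S^*\|_2\le\Big(1-\frac\eta2+Cc\,\eta\Big)\sqrt r\,e,\qquad
\|\theta^s_N\|_\infty\le\Big(1-\frac\eta2+Cc\,\eta\Big)B .
$$

For small $c$, the factor in parentheses is at most $(1-\eta/8)^2$. Since $e_s\ge(1-\eta/8)e$, this proves (16). A union bound over $s\le p$ completes the proof. ∎

### A.5 Proof of the corollary

With $\rho=4r$ we have $T_1=(p/4n)^{1/3}$, so $T\to\infty$. Moreover, $T_1\le\sqrt r$ exactly when $p\le4nr^{3/2}$. Theorem 1 gives both lower bounds.

The tuning in Theorem 2 satisfies (3) for large $n$, and $e_*\le1/50$. After $O(T')$ epochs, each of cost $2n$, the relative error is at most $1/25$. This gives both upper bounds. ∎
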